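# ON THE NUMBER OF BITS NEEDED FOR SUPERLINEAR CONVERGENCE IN FUNCTION MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deterministic methods that evaluate a function of $n$ variables and its gradient once per step are studied. Their storage is the number of bits carried from one evaluation to the next. It is shown that, on almost every strictly convex quadratic, the storage of a convergent run must be at least the sum of the numbers of correct binary digits of the next $n$ iterates, less a logarithmic term.

A secant method that stores each curvature coefficient to a different precision is given. It converges locally at any nondegenerate minimizer with a Lipschitz Hessian, and it meets the lower bound up to a logarithmic term.

It follows that if the storage is $S$ times the number of digits correct so far, the best local order of convergence per evaluation is exactly the positive root of
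$$\rho+\rho^2+\cdots+\rho^n=S .$$
This is proved for every $n$ and for $n<S<S_n$. Here $S_n\sim(n/\ln n)^2$ is the value at which $\rho$ reaches the order of the classical secant method.

## CHAPTER I. INTRODUCTION

A conjugate gradient method keeps a few vectors, and a quasi-Newton method keeps a matrix. Methods that lie between them, with room for $k$ vectors, were proposed by Buckley [1] and Nazareth [2] and were analyzed in Nocedal's thesis [3]. Their purpose is to turn additional storage into speed. However, the rate established in [3, Theorem 7.6] is $n$-step quadratic for every $k$. Cohen [4] had already proved this rate for the restarted conjugate gradient method. We therefore ask exactly how much storage a given order of convergence requires.

One real number can encode a whole matrix, so we will count bits. A vector that is correct to $a$ binary digits occupies about $na$ bits. We will say that a method uses $k$ vectors if it holds about $kna$ bits when its best iterate has $a$ correct digits. The storage thus grows with the accuracy, as in the variable precision root finders of Brent [5].

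With this measure the question has an exact answer. Suppose that the number of correct digits is to be multiplied by $R>1$ every $n$ evaluations, and that this is slower than the classical secant method. Then
$$k=\frac{R-1}{n\,(1-R^{-1/n})}\tag{1.1}$$
vectors are necessary and sufficient for local convergence at this rate. As $n\to\infty$, (1.1) tends to $(R-1)/\ln R$. For large $n$, therefore, $n$-step quadratic convergence costs $1/\ln2\approx1.44$ vectors, the iterate included.

Our way of counting bits follows Woodworth and Srebro [6], who noted that storage proportional to the length of the answer is necessary. Trade-offs between memory and evaluations were later proved for nonsmooth convex functions; see [7] and, for recent bounds, [8]. Those results concern growth with the dimension, not the order of convergence. Gao, Mokhtari and Koppel [9] obtain superlinear rates with limited memory on a restricted class of problems. We know of no earlier exact relation between storage and order.

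Two ingredients are borrowed. The lower bound uses the fact that a Gaussian matrix stays Gaussian on the complement of adaptively chosen directions, as in [10] and, for Wishart matrices, [11]. The algorithm is a form of Wolfe's sequential secant method [12], symmetrized from one triangle of the secant data in the manner of Schnabel [13]. What is new is the product inequality of Chapter III and the allocation of digits in Chapter IV that matches it.

We denote the gradient of $f$ by $g$, and write $g_t=g(x_t)$. Norms are Euclidean, $\log$ has base 2, and $|z|$ is the length of the binary string $z$. The letter $K$ denotes a constant that may change from line to line. We write $[y]_\delta$ for the result of rounding each entry of $y$ to a nearest multiple of $\delta$.

## CHAPTER II. STORAGE AND ORDER

A *method* consists of a starting rule and two maps $X$ and $U$, where $U$ is Borel measurable. The starting rule produces a finite binary string $z_0$ from a point $\bar x$ and the values $f(\bar x)$, $g(\bar x)$. Then for $t=0,1,\dots$
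$$x_t=X(z_t)\in\mathbb R^n,\qquad z_{t+1}=U\big(z_t,f(x_t),g(x_t)\big),\tag{2.1}$$
where each $z_t$ is a finite binary string. Every evaluation counts as a step, including those made in a line search. Evaluations are exact, and the work done inside $X$ and $U$ is not restricted. A method that needs the value of $t$ must store it.

For a run that converges to a minimizer $x^*$, let
$$a_t=\max_{s\le t}\ \log\frac1{\|x_s-x^*\|}$$
be the number of digits correct so far. We define
$$\text{storage ratio}=\limsup_{t\to\infty}\frac{|z_t|}{a_t},\qquad \text{order}=\limsup_{t\to\infty}a_t^{1/t}.\tag{2.2}$$
A storage ratio of $kn$ corresponds to $k$ vectors. The notion of order in (2.2) is deliberately weak: any sequence with Q-order or R-order at least $\rho$ has order at least $\rho$ in this sense.

Our hypotheses on $f$ are those of [3, Assumption 6.1].

**Assumption 2.3** The function $f$ is twice continuously differentiable near $x^*$, $g(x^*)=0$, and $C=\nabla^2f(x^*)$ is positive definite. There is a $\Lambda$ such that $\|\nabla^2f(x)-C\|\le\Lambda\|x-x^*\|$ near $x^*$.

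It follows that
$$\|g(x)-C(x-x^*)\|\le\tfrac12\Lambda\|x-x^*\|^2.\tag{2.4}$$
The strictly convex quadratics
$$f(x)=\tfrac12x^TCx+b^Tx+c\tag{2.5}$$
satisfy the assumption with $\Lambda=0$. The phrase "almost every quadratic" will refer to Lebesgue measure on the coefficients $(C,b,c)$, with $C$ symmetric and positive definite. The exceptional set may depend on the method.

## CHAPTER III. A LOWER BOUND ON STORAGE

We first consider a method that knows nothing about $f$ in advance but remembers everything it sees. It can minimize (2.5) after $n+1$ evaluations. The following lemma limits what it can do with $n$.

**Lemma 3.1** Let $N\ge1$, and let $\Omega$ be the set of coefficients with
$$N^{-1}I\preceq C\preceq NI,\qquad\|b\|\le N,\qquad|c|\le2N .$$
Let $x_0=0$. For $j=1,\dots,n$, let $x_j$ be any Borel function of the values and gradients of (2.5) at $x_0,\dots,x_{j-1}$. Put $\mu_j=\min_{0\le i\le j}\|g_i\|$. Then for $0<\alpha<1$
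$$\int_\Omega(\mu_1\mu_2\cdots\mu_n)^{-\alpha}\,dC\,db\,dc\le K(1-\alpha)^{-2n},$$
where $K$ depends only on $n$ and $N$.

**Proof:** Fix $b\neq0$ and $c$. Let $C$ be a random symmetric matrix with density proportional to $\exp(-\operatorname{tr}C^2/4)$. This density is bounded below on the compact set $N^{-1}I\preceq C\preceq NI$. We may therefore estimate an expectation instead of the integral in $C$.

*Part 1: What is revealed at each step.* Let $V_0=\{0\}$. Obtain a unit vector $q_j$ by orthogonalizing $x_j$ against $V_{j-1}$. If $x_j\in V_{j-1}$, use instead the first coordinate vector that is not in $V_{j-1}$. Put $V_j=\operatorname{span}(q_1,\dots,q_j)$, and let $\mathcal F_j$ be the $\sigma$-field generated by $Cq_1,\dots,Cq_j$. The values and gradients at $x_0,\dots,x_j$ are $\mathcal F_j$-measurable. Hence so are $x_{j+1}$ and $q_{j+1}$.

Given $\mathcal F_j$, the compression of $C$ to $V_j^\perp$ has the same Gaussian law, in dimension $n-j$. This follows by induction, because the law is orthogonally invariant and the first column is independent of the remaining principal block. Therefore, given $\mathcal F_{j-1}$, the vector $Cq_j$ is a known vector of $V_{j-1}$ plus a Gaussian vector of $V_{j-1}^\perp$ whose density is at most 1.

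Let $E_j$ be the event that
$$v^TCv\ge\|v\|^2/N\quad\text{and}\quad\|Cv\|\le N\|v\|\qquad\text{for all }v\in V_j .$$
These events decrease with $j$, and $E_j$ is $\mathcal F_j$-measurable. The last one, $E_n$, is the event $N^{-1}I\preceq C\preceq NI$.

Assume that $E_{j-1}$ holds. Let $\Pi$ be the orthogonal projector onto $(CV_{j-1})^\perp$, which has dimension $n-j+1$. Any unit vector $y\in CV_{j-1}$ can be written as $Cv/\|Cv\|$ for a unit vector $v\in V_{j-1}$, and then $v^Ty\ge N^{-2}$. So every unit vector $u\perp V_{j-1}$ satisfies $(u^Ty)^2\le1-N^{-4}$, and hence $\|\Pi u\|\ge N^{-2}$. We conclude that, given $\mathcal F_{j-1}$, the vector
$$\xi=\Pi Cq_j$$
has a density at most $N^{2n}$ on $(CV_{j-1})^\perp$. On $E_j$ we also have $\|\xi\|\le N$.

*Part 2: The gradient norms.* Let $r_j=\operatorname{dist}(b,CV_j)$, so that $r_0=\|b\|$ and $r_{j-1}=\|\Pi b\|$. Write $\xi=(\xi_1,\xi')$, where $\xi_1$ is the coordinate along $\Pi b$ and $\xi'\in\mathbb R^{n-j}$. For $j<n$ we have, on $E_j$,
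$$r_j=r_{j-1}\|\xi'\|/\|\xi\|\ge r_{j-1}\|\xi'\|/N.\tag{3.2}$$
By induction, $r_j>0$ almost surely on $E_j$ for $j<n$, so these coordinates are well defined.

For $i<j$ we have $g_i\in b+CV_{j-1}$, and therefore $\|g_i\|\ge r_{j-1}$. Moreover $\Pi g_j=\Pi b+(q_j^Tx_j)\xi$. The first coordinate of this vector is $r_{j-1}(1+\sigma\xi_1)$, where $\sigma=q_j^Tx_j/r_{j-1}$ is $\mathcal F_{j-1}$-measurable. Hence
$$\mu_j\ge r_{j-1}\min\{1,|1+\sigma\xi_1|\}.\tag{3.3}$$
Now
$$r_0r_1\cdots r_{n-1}=\|b\|^n\prod_{j=1}^{n-1}(r_j/r_{j-1})^{n-j}.$$
Using (3.2) and (3.3) we obtain
$$1_{E_n}(\mu_1\cdots\mu_n)^{-\alpha}\le\|b\|^{-\alpha n}\,Y_1\cdots Y_n,$$
where
$$Y_j=1_{E_j}\,\min\{1,|1+\sigma\xi_1|\}^{-\alpha}\,(\|\xi'\|/N)^{-\alpha(n-j)} .$$
Here $\sigma$ and $\xi$ are those of step $j$, and the last factor is absent when $j=n$.

*Part 3: Integration.* The two factors of $Y_j$ involve different coordinates of $\xi$. If $|\sigma|\le1/(2N)$, then $|1+\sigma s|\ge1/2$ for $|s|\le N$. Otherwise $|1+\sigma s|\ge|s+1/\sigma|/(2N)$. In both cases
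$$\int_{-N}^N\min\{1,|1+\sigma s|\}^{-\alpha}\,ds\le\frac K{1-\alpha},$$
with $K$ independent of $\sigma$. For $1\le p\le n$, polar coordinates give
$$\int_{y\in\mathbb R^p,\ \|y\|\le N}(\|y\|/N)^{-\alpha p}\,dy\le\frac K{1-\alpha}.\tag{3.4}$$
Therefore $\mathbb E[Y_j\mid\mathcal F_{j-1}]$ is at most $K(1-\alpha)^{-2}$ for $j<n$, and at most $K(1-\alpha)^{-1}$ for $j=n$. Each $Y_j$ is $\mathcal F_j$-measurable, so successive conditioning gives
$$\mathbb E[Y_1\cdots Y_n]\le K(1-\alpha)^{-(2n-1)}.$$
Finally we integrate in $c$, and in $b$ by means of (3.4) with $p=n$. ///

A stored string selects one rule of the kind considered in the lemma. There are only $2^L$ strings of length $L$, and this leads to the lower bound.

**Theorem 3.5** Let a method be given. For almost every strictly convex quadratic there is a constant $K$ with the following property. Let $z$ be any string with $\|X(z)-x^*\|\le1$, and let $x_0,\dots,x_n$ be generated by (2.1) from $z_0=z$. Put $\varepsilon_j=\min_{0\le i\le j}\|x_i-x^*\|$. Then
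$$\sum_{j=1}^n\log\frac1{\varepsilon_j}\le|z|+(2n+2)\log(|z|+2)+K.\tag{3.6}$$

**Proof:** Let $\Theta_N$ be the set of quadratics with $N^{-1}I\preceq C\preceq NI$ and $|f(x^*)|\le N$. Let $\Theta_N(z)$ be the subset on which $\|X(z)-x^*\|\le1$.

Moving the origin to $X(z)$ replaces $(C,b,c)$ by $(C,g(X(z)),f(X(z)))$. This linear map is unit triangular, so it preserves measure. It takes $\Theta_N(z)$ into the set $\Omega$ of Lemma 3.1. Also $\varepsilon_j\ge\mu_j/N$.

Put $L=|z|+2$ and $\alpha_L=1-1/L$. The lemma gives
$$\int_{\Theta_N(z)}(\varepsilon_1\cdots\varepsilon_n)^{-\alpha_L}\le KL^{2n},$$
with $K$ independent of $z$. Multiply by $2^{-L}L^{-2n-2}$ and sum over all strings. The result is at most $K\sum_LL^{-2}<\infty$. Hence for almost every $f\in\Theta_N$ there is a $K_f\ge1$ such that
$$(\varepsilon_1\cdots\varepsilon_n)^{-\alpha_L}\le K_f\,2^LL^{2n+2}$$
for all $z$ with $f\in\Theta_N(z)$.

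Take logarithms and multiply by $1/\alpha_L=1+1/(L-1)$. The term $1/(L-1)$ contributes only a bounded amount, and (3.6) follows. Every strictly convex quadratic belongs to $\Theta_N$ for some integer $N$. ///

Note that $K$ does not depend on $z$. The theorem therefore applies at every sufficiently late step of every convergent run, whatever the starting point. It also shows that such a run never reaches $x^*$ exactly.

## CHAPTER IV. THE GRADED SECANT METHOD

Suppose that $x_t$ is to have $v_t$ correct digits, and let $w_t=v_{t+1}-v_t$. The sum in (3.6) is then
$$v_{t+1}+\cdots+v_{t+n}=nv_t+nw_t+(n-1)w_{t+1}+\cdots+1\cdot w_{t+n-1}.\tag{4.1}$$
The right side can be read as a storage plan. It consists of the iterate and a triangular array, whose rows have $n,n-1,\dots,1$ entries and are kept to $w_t,w_{t+1},\dots,w_{t+n-1}$ digits. We will now construct a method that needs essentially nothing else.

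### A. The Schedule

A *schedule* is a sequence $\varphi_0,\varphi_1,\dots$ of positive numbers whose increments $\omega_t=\varphi_{t+1}-\varphi_t$ are positive and nondecreasing. For nonquadratic functions we will also require that, for some $\theta<1$,
$$\omega_{t+n}\le\theta\varphi_t\qquad\text{for all }t.\tag{4.2}$$

Given a starting point $\bar x$ with $g(\bar x)\ne0$, let $\nu$ be the largest integer such that $2^{-2\nu\varphi_n}\ge\|g(\bar x)\|$. Thus $\nu\to\infty$ as $\bar x\to x^*$. Define
$$v_t=\lceil\nu\varphi_t\rceil,\qquad w_t=v_{t+1}-v_t,\qquad h_t=2^{-v_t},$$
$$\gamma=\lceil\sqrt\nu\,\rceil,\qquad\kappa=2^{-\gamma},\qquad\delta_t=\kappa\,2^{-w_t}=\kappa h_{t+1}/h_t .$$
The integer $\gamma$ is a number of guard digits.

We have $|w_t-\nu\omega_t|<1$. So for all large $\nu$, and all $s\ge t\ge0$,
$$h_{t+1}\le\kappa h_t,\qquad\delta_t\le\kappa,\qquad\delta_s\le4\delta_t.\tag{4.3}$$
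If (4.2) holds, then $v_t-w_{t+n}\ge\nu(1-\theta)\varphi_0-1\ge\gamma$ for large $\nu$. That is,
$$h_t\le\delta_{t+n}.\tag{4.4}$$

### B. The Iteration

Let $u_0,u_1,\dots$ run cyclically through the $n$ coordinate vectors.

**Algorithm G:** Put $p_0=\cdots=p_n=\bar x$. For every $t$ let
$$x_t=[p_t]_{\kappa h_t}+h_tu_t,\qquad d_t=(x_t-x_{t+1})/h_t.\tag{4.5}$$
For $0\le i\le j\le i+n-1$ let
$$l_{ij}=\big[d_i^Tg_j/h_j\big]_{\delta_{i+n}},\qquad m_{ij}=\big[l_{ij}-d_i^Tg_{j+1}/h_j\big]_{\delta_{i+n}}.\tag{4.6}$$
For $t\ge n$ let $D_t=(d_{t-n},\dots,d_{t-1})$. Let $M_t$ be the symmetric matrix whose upper triangle consists of the $m_{ij}$ with $t-n\le i\le j\le t-1$. Then
$$p_{t+1}=x_t-D_tM_t^{-1}D_t^Tg_t.\tag{4.7}$$

The term $h_tu_t$ in (4.5) keeps the steps linearly independent. The number $m_{ij}$ approximates $d_i^TCd_j$. It is used for the last time at step $i+n$, and its precision in (4.6) is the one needed at that step. It is formed in two stages so that no gradient has to be stored.

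For $t\ge n$, the string $z_t$ holds

(a) the integers $\nu$ and $t$;

(b) the points $x_{t-n},\dots,x_t$;

(c) the numbers $m_{ij}$ for $t-n\le i\le j\le t-2$, and the numbers $l_{i,t-1}$ for $t-n\le i\le t-1$.

When $g_t$ arrives, we replace each $l_{i,t-1}$ by $m_{i,t-1}$, which completes $M_t$. We then compute $x_{t+1}$ and $d_t$, and form $l_{it}$ for $t-n+1\le i\le t$. Finally we discard $g_t$, $x_{t-n}$ and the row $i=t-n$. What remains is $z_{t+1}$.

For $t<n$, the string holds $\nu$, $t$, the points $x_0,\dots,x_n$, and the numbers (4.6) formed so far. Algorithm G is therefore a method in the sense of (2.1). It uses one gradient per step, no function values and no line searches. We will see that $M_t$ is nonsingular when $\bar x$ is near $x^*$, so it does not matter how the algorithm is defined otherwise.

## CHAPTER V. LOCAL CONVERGENCE

**Theorem 5.1** Let $f$ satisfy Assumption 2.3, and let $\{\varphi_t\}$ be a schedule. Suppose that either (4.2) holds or $f$ is quadratic. Then for every $\bar x\ne x^*$ sufficiently close to $x^*$, Algorithm G is well defined and
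$$\tfrac12\,2^{-v_t}\le\|x_t-x^*\|\le2\cdot2^{-v_t}\qquad(t\ge0).\tag{5.2}$$
Its state can be encoded so that
$$|z_t|\le v_{t+1}+\cdots+v_{t+n}+K\big(\sqrt\nu+\log(t+1)\big)\qquad(t\ge n).\tag{5.3}$$

**Proof:** The constants in the $O$ terms will depend on $f$, $n$ and the schedule, but not on $t$ or $\nu$. We take $\bar x$ so close to $x^*$ that $\nu$ is as large, and $\kappa$ as small, as required.

*Part 1: The errors.* We will show by induction that
$$\|x_t-x^*-h_tu_t\|\le\sqrt\kappa\,h_t,\tag{5.4}$$
which implies (5.2). Rounding changes $p_t$ by $O(\kappa h_t)$. Since $K\kappa\le\sqrt\kappa$ for small $\kappa$, it is enough to show that $p_t-x^*=O(\kappa h_t)$.

For $t\le n$, the choice of $\nu$ and (4.3) give
$$\|p_t-x^*\|=O(\|g(\bar x)\|)=O(h_n^2)=O(\kappa h_t).$$

Now let $t\ge n$, and assume that (5.4) holds up to the index $t$. For $j<t$ we obtain $d_j=u_j+O(\sqrt\kappa)$ from (4.3) and (5.4). Hence $D_t$ is within $O(\sqrt\kappa)$ of a permutation matrix, and $\|D_t\|,\|D_t^{-1}\|\le2$. By (2.4),
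$$g_j=C(x_j-x^*)+O(\Lambda h_j^2)\qquad(j\le t).\tag{5.5}$$
Therefore $(g_j-g_{j+1})/h_j=Cd_j+O(\Lambda h_j)$ for $j<t$. From (4.6),
$$m_{ij}=d_i^TCd_j+O(\delta_{i+n}+\Lambda h_j)\qquad(t-n\le i\le j\le t-1).$$

Since $i+n\ge t$, (4.3) gives $\delta_{i+n}\le4\delta_t$. Moreover
$$\Lambda h_j\le\Lambda h_{t-n}\le\Lambda\delta_t\qquad(t-n\le j\le t),\tag{5.6}$$
either by (4.4) or because $\Lambda=0$. As $C$ is symmetric, it follows that
$$M_t=D_t^TCD_t+O(\delta_t).$$
Since $\delta_t\le\kappa$, the matrix $M_t$ is nonsingular and
$$D_tM_t^{-1}D_t^T=C^{-1}+O(\delta_t).$$
Substituting this and (5.5) in (4.7), and using (5.6), we find
$$p_{t+1}-x^*=O(\delta_th_t+\Lambda h_t^2)=O(\delta_th_t)=O(\kappa h_{t+1}).$$
The constant here does not depend on $t$, so the induction holds.

*Part 2: The storage.* We write $\nu$ and $t$ first, in a self-delimiting code. This takes $O(\log\nu+\log(t+1))$ bits. The widths of all the other fields will be functions of $\nu$ and $t$.

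The entries of $x_t$ and the numbers (4.6) are $O(1)$, so they are less than $2^\gamma$ in absolute value. The entries of $x_t$ are multiples of $\kappa h_t$. Hence $x_t$ takes $nv_t+O(\gamma)$ bits.

The earlier points cost almost nothing. For $t-n\le s<t$ we store the difference
$$x_s-[x_t]_{\kappa h_s}.$$
Its entries are multiples of $\kappa h_s$. By (5.2) they are at most $5h_s$ in absolute value. So each entry takes $\gamma+4$ bits, and $x_s$ can be recovered exactly from this difference and $x_t$.

It remains to count the array (c). For $0\le r<n$, the row $i=t-n+r$ has $n-r$ entries. They are multiples of $\delta_{t+r}$, so each takes $w_{t+r}+O(\gamma)$ bits. Altogether
$$|z_t|\le nv_t+\sum_{r=0}^{n-1}(n-r)w_{t+r}+O\big(\gamma+\log(t+1)\big).$$
By (4.1), this is (5.3). ///

Comparing with Chapter III, we see that the storage of Algorithm G is optimal at every step, up to a logarithmic term.

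**Corollary 5.7** Under the assumptions of Theorem 5.1, put $\Sigma_t=v_{t+1}+\cdots+v_{t+n}$. As $t\to\infty$, Algorithm G achieves $\|x_t-x^*\|=O(2^{-v_t})$ with
$$|z_t|\le\Sigma_t+O(\log\Sigma_t).$$
Conversely, for any method and almost every strictly convex quadratic, every run with $\|x_t-x^*\|=O(2^{-v_t})$ has
$$|z_t|\ge\Sigma_t-O(\log\Sigma_t).$$

**Proof:** The sequence $v_t$ grows at least linearly, so $\log(t+1)=O(\log\Sigma_t)$. The first claim now follows from Theorem 5.1.

For the second, apply Theorem 3.5 to $z=z_t$. The left side of (3.6) is at least $\Sigma_t-O(1)$. If $|z_t|\ge\Sigma_t$ there is nothing to prove. Otherwise $\log(|z_t|+2)=O(\log\Sigma_t)$, and (3.6) gives the claim. ///

## CHAPTER VI. RATE OF CONVERGENCE

For $S\ge n$, let $\rho(S)\ge1$ be the positive root of
$$\rho+\rho^2+\cdots+\rho^n=S.$$
Let $\tau>1$ be the root of $\tau^{n+1}=\tau^n+1$. This is the classical R-order estimate for the sequential secant method when its steps remain in general position [14, Section 11.3]. Put
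$$S_n=\tau+\cdots+\tau^n=\tau^{n+1}(\tau^n-1).$$
The equation $\tau^n(\tau-1)=1$ gives $\tau^n\sim n/\ln n$, and so $S_n\sim(n/\ln n)^2$.

**Theorem 6.1**

(a) For any method and almost every strictly convex quadratic, every run that converges to $x^*$ with a finite storage ratio $S$ has $S\ge n$ and order at most $\rho(S)$.

(b) Let $n<S<S_n$, and let $f$ satisfy Assumption 2.3. From every $\bar x\ne x^*$ sufficiently close to $x^*$, Algorithm G with $\varphi_t=\rho(S)^t$ converges, has storage ratio at most $S$, and satisfies
$$\|x_{t+1}-x^*\|\le K\|x_t-x^*\|^{\rho(S)}\qquad\text{for all }t.$$
If $f$ is a strictly convex quadratic, this holds for every $S>n$.

(c) Let $f$ satisfy Assumption 2.3. From every $\bar x\ne x^*$ sufficiently close to $x^*$, Algorithm G with $\varphi_t=(t+4n+4)^2$ converges Q-superlinearly with storage ratio at most $n$.

**Proof:** (a) Let $f$ be a quadratic for which Theorem 3.5 holds, and let $S'>S$. The numbers $a_t$ are finite and nondecreasing, and they tend to infinity. We first show that for all large $t$
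$$a_{t+1}+\cdots+a_{t+n}\le S'a_t.\tag{6.2}$$

Let $s\ge t$ be the last index with $a_s=a_t$. Then $x_{s+1}$ is closer to $x^*$ than every earlier point. So when Theorem 3.5 is applied to $z_s$, we have $\log(1/\varepsilon_j)=a_{s+j}$ for $j=1,\dots,n$. Hence for large $t$
$$\sum_{j=1}^na_{t+j}\le\sum_{j=1}^na_{s+j}\le|z_s|+(2n+2)\log(|z_s|+2)+K\le S'a_s=S'a_t .$$
This proves (6.2). Its left side is at least $na_t$, so $S'\ge n$ for every $S'>S$. Thus $S\ge n$.

Now let $\lambda=\rho(S')$. We have the factorization
$$y+\cdots+y^n-S'=(y-\lambda)\sum_{i=0}^{n-1}c_iy^i,\qquad c_i=1+\lambda+\cdots+\lambda^{n-1-i}\ge1 .$$
Put $P_t=\sum_{i=0}^{n-1}c_ia_{t+i}$. By (6.2), for large $t$,
$$P_{t+1}-\lambda P_t=a_{t+1}+\cdots+a_{t+n}-S'a_t\le0.$$
Therefore $a_t\le P_t=O(\lambda^t)$, and the order is at most $\rho(S')$. Let $S'$ decrease to $S$.

(b) Write $\rho=\rho(S)>1$. The sequence $\varphi_t=\rho^t$ is a schedule, with $\omega_{t+n}=\rho^n(\rho-1)\varphi_t$. So (4.2) holds when $\rho<\tau$, that is, when $S<S_n$. It is not needed for quadratics.

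By Theorem 5.1,
$$a_t=\nu\rho^t+O(1),\qquad|z_t|\le S\nu\rho^t+O(\log t).$$
This gives the storage ratio. Since $v_{t+1}\ge\rho(v_t-1)$, the estimate for consecutive errors follows from (5.2).

(c) Here $\omega_{t+n}=2t+10n+9\le\frac12\varphi_t$, so Theorem 5.1 applies. We have $w_t\to\infty$, which by (5.2) gives Q-superlinear convergence. Also $v_{t+j}/v_t\to1$ for each fixed $j$, so (5.3) gives the storage ratio. ///

Quadratics satisfy Assumption 2.3. Parts (a) and (b) therefore show that, for $n<S<S_n$, the best local order that a method with storage ratio $S$ can guarantee under this assumption is exactly $\rho(S)$. The optimum is the same for R-order and for Q-order. Setting $R=\rho^n$ and $S=kn$ gives (1.1).

Inequality (6.2) also shows why progress should be spread evenly over the steps. It implies $na_{t+1}\le(S+o(1))a_t$. On almost every quadratic, then, a method that repeatedly doubles its number of correct digits in a single step needs $k\ge2$, however long its cycles are. Doubling them gradually over $n$ steps needs only about $1.44$ vectors when $n$ is large.

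The results have the following limitations.

- For nonquadratic functions and $S\ge S_n$, the bound (a) remains valid, but we do not claim that it is attained.
- Storage is compared with the accuracy reached so far. If a method works at its final precision from the start, (3.6) says little about its early steps.
- Workspace used between two evaluations is not counted.
- The convergence results are local, and the neighborhood depends on $f$, $n$ and the schedule. We make no claim about performance in fixed machine precision.

## CHAPTER VII. NUMERICAL VALUES

Table 1 gives the least number $k$ of vectors with which the number of correct digits can be multiplied by $R$ every $n$ evaluations. The entries are computed from (1.1) and are not experimental. A dash indicates that $R\ge\tau^n$, which is outside the range of Theorem 6.1(b) for nonquadratic functions.

**TABLE 1**

| $R$ | $n=10$ | $n=100$ | $n\to\infty$ |
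|---|---|---|---|
| 2 | 1.49 | 1.45 | 1.44 |
| 4 | 2.32 | 2.18 | 2.16 |
| 10 | – | 3.95 | 3.91 |
| 20 | – | 6.44 | 6.34 |
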